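# Link-Disjoint Paths with Individual Delay Bounds: An Approximation Dichotomy

Claude

*Autonomous unpublished manuscript*

***Abstract*— Given a network with link costs and delays, the GCSDP(k) problem asks for k link-disjoint s-t paths of minimum total cost such that each path has delay at most T. Its natural linear programming relaxation is equivalent to that of the problem in which only the total delay is bounded, and can miss the individual bounds by a factor close to k. We study how closely these bounds can be met when k is part of the input. For networks of fixed treewidth and fixed ε > 0, we give a deterministic algorithm that finds, on every feasible instance of size N, k paths of at most the optimal cost, each of delay at most (1+ε)T. It runs in time $2^{O(\log^3 k)}N^{O(1)}$, which is quasi-polynomial in k. For planar networks, directed acyclic or undirected, we show that meeting the bounds within a factor $c\log k$ is NP-hard for some constant c > 0. Consequently, unless NP has quasi-polynomial time algorithms, a minor-closed class of networks admits a constant-factor approximation in quasi-polynomial time if and only if it has bounded treewidth, and then the factor can be made arbitrarily close to 1.**

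***Index Terms*— Link-disjoint paths, QoS routing, Lagrangian relaxation, treewidth, planar graphs, approximation schemes**

## I. Introduction

A connection routed over several link-disjoint paths, for protection or for bandwidth, usually needs every one of them to be fast. Xiao, Thulasiraman and Xue [1] formulated this requirement as the GCSDP(k) problem. They proved that its linear programming relaxation has the same optimal value as that of CSDP(k), in which only the total delay is bounded by kT. They then solved the latter relaxation, observed small deviations from the individual bounds in experiments, and suggested branch and bound for GCSDP(k) itself.

The deviations can be large. Take k parallel s-t links with delays $1,\dots,1,kT-k+1$. Both relaxations are feasible, but the only set of k disjoint paths contains one of delay nearly kT. This raises the question studied here: on which networks can the individual bounds be met, at least approximately?

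Minimizing the total delay [2] meets the bounds within a factor k. Li, McCormick and Simchi-Levi [3] showed that this is optimal for k = 2 in directed networks unless P = NP. For fixed k, acyclic networks admit an approximation scheme [4]. For unbounded k, the closest work is that of Bhaskar et al. [5], who arrived at the problem without costs through train routing. They rule out constant factors on acyclic networks, using multi-level bottleneck assignment [6], and give a polynomial time O(log k) approximation on series-parallel networks. The algorithms of [7] and [8] concern total delay only.

Our first result reduces the factor to 1+ε, allows any fixed treewidth, and loses nothing in cost. The price is a running time that is quasi-polynomial in k, though polynomial in the size of the network. Our second result is a logarithmic lower bound for planar networks. Together they classify all minor-closed classes.

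The algorithm revisits the Lagrangian argument of [1]. Over the whole network, symmetry makes the k multipliers equal, and so the relaxation sees only total delay. We apply multipliers only to parts of the network that carry little delay, and we let them differ from path to path. A small set of multiplier values suffices, and the errors made in different parts can be made to cancel.

Several tools are borrowed. Delay scaling follows [9], and Lagrangian relaxation of a delay bound goes back to [10]. The cancellation argument is Blackwell's [11], and our clusters resemble those of top trees [12]. Dynamic programming over rounded profiles is used for vehicle routing in [13]. In the lower bound, amplification by tuples of clauses is familiar from [14], and the use of expander walks comes from [15].

The paper is organized as follows. Section II fixes the problem. Section III decomposes the network into clusters, and Section IV develops the Lagrangian step. Section V presents the approximation scheme. Section VI treats planar networks, Section VII derives the classification, and Section VIII lists what remains open.

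## II. Problem Formulation and Scaling

The network $G(V,E)$ is directed or undirected and has m links. Parallel links are allowed and loops are not. Each link e has a positive integer cost $c_e$ and a positive integer delay $d_e$. Treewidth, planarity and minors refer to the underlying simple undirected graph. We write $w\ge1$ for the treewidth and N for the binary input length. Logarithms are to base 2.

**GCSDP(k) Problem:** Given G, distinct nodes s and t, and integers $k\ge2$ and $T\ge1$, find k link-disjoint s-t paths, each of delay at most T, of minimum total cost.

*Definition 1:* An algorithm has *stretch* α if, on every feasible instance, it returns k link-disjoint s-t paths, each of delay at most αT. It is *cost preserving* if their total cost is also at most the optimum of the instance.

Some stretch is unavoidable even at treewidth 2. On three bundles of k parallel links placed in series, feasibility contains numerical three-dimensional matching, which is strongly NP-complete [16].

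In Sections III–V, fix $0<\varepsilon\le1$. Delete all links with $d_e>T$, and assume $k\le m$, since otherwise the instance is infeasible. Put

$$\eta=\frac1{\lceil 12/\varepsilon\rceil},\qquad \sigma=\frac{\eta T}{m},\qquad \bar d_e=\left\lceil \frac{d_e}{\sigma}\right\rceil,\qquad U=\frac m\eta+m. \tag{1}$$

We call $\bar d$ the *scaled delay*. Every link, and every path of delay at most T, has scaled delay at most U. Conversely, $d_e\le\sigma\bar d_e$ and $\sigma U=(1+\eta)T$.

## III. Clusters, Traces and Profiles

### A. Clusters

For $X\subseteq E$, the *boundary* $\partial X$ consists of s, t, and all nodes incident with both a link in X and a link outside X.

A tree decomposition of width at most 5w+4 can be computed in time $2^{O(w)}N^{O(1)}$ [17]. Root it, and assign each link to one bag containing both its ends. At each bag, merge the link sets of its child subtrees and its own links, two sets at a time. Apart from s and t, the boundary of each set formed in this way lies in that bag.

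We obtain a rooted binary tree whose leaves are the links. The set $E_\alpha$ of links below any tree node α satisfies $|\partial E_\alpha|\le5w+7$.

*Definition 2:* A *cluster* is a set $E_\alpha$, or a set $E_\alpha\setminus E_\beta$ where β is a proper descendant of α.

There are $O(m^2)$ clusters. Since $\partial(E_\alpha\setminus E_\beta)\subseteq\partial E_\alpha\cup\partial E_\beta$, each has at most $b=10w+14$ boundary nodes.

*Lemma 1:* (a) A cluster with at least two links is the disjoint union of two smaller clusters.

(b) For any nonnegative link weights, a cluster X can be partitioned into at most five clusters, each of which is a single link or has at most half the weight of X.

*Proof:* (a) Split $E_\alpha$ at the children of α. For $E_\alpha\setminus E_\beta$, let $\alpha_1$ be the child of α on the way to β and let $\alpha_2$ be the other child. If $\alpha_1=\beta$, the cluster is $E_{\alpha_2}$ and the first case applies. Otherwise use $E_{\alpha_2}$ and $E_{\alpha_1}\setminus E_\beta$.

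(b) If X has weight zero, take X itself. Otherwise suppose first that $X=E_\alpha$. Let γ be a deepest descendant of α, possibly α, such that $E_\gamma$ has more than half the weight of X. Use $E_\alpha\setminus E_\gamma$, together with $E_\gamma$ if γ is a leaf, or the sets of its two children if it is not. Discarding empty sets, this gives at most three parts.

Now let $X=E_\alpha\setminus E_\beta$, and let $\alpha=\alpha_0,\dots,\alpha_q=\beta$ be the tree path. Choose the first i for which $E_\alpha\setminus E_{\alpha_i}$ has more than half the weight of X. Both $E_\alpha\setminus E_{\alpha_{i-1}}$ and $E_{\alpha_i}\setminus E_\beta$ have at most half the weight. The remainder is the set below the sibling of $\alpha_i$, which we split into at most three parts as before. ■

### B. Traces and Profiles

A *piece* is a walk with no repeated link and with distinct start and end. It must respect link directions if G is directed. A *system in X* is a collection of link-disjoint pieces using only links of X. It is *admissible* if it has at most k pieces from u to v for each ordered pair (u,v). A *join* concatenates a u-v piece and a v-v' piece, where $u\ne v'$.

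Let $P=(P_1,\dots,P_k)$ be a feasible solution, and cut its paths at every node of $\partial X$. Each resulting subpath lies entirely in X or entirely outside X. Those in X form the *trace* $P[X]$. Each $P_i$ contributes at most b pieces to it.

*Lemma 2:* Let a cluster X be partitioned into clusters $X_1,\dots,X_q$, with $q\le5$. Then $P[X]$ can be obtained from the union of the $P[X_j]$ by joins of pieces of the same path, nested to depth at most $\lceil\log 5b\rceil$. All intermediate systems are admissible.

*Proof:* An interior node of a piece of $P[X_j]$ is neither s nor t, and has all its links in $X_j$. It is therefore not in $\partial X$. Thus each piece of $P[X]$ is a concatenation of pieces of the smaller traces.

The ends of these smaller pieces lie in $\bigcup_j\partial X_j$, which has at most 5b nodes. As $P_i$ is simple, each concatenation has at most 5b terms. Join them along a balanced binary tree. At every moment, each $P_i$ has at most one piece from u to v, which gives admissibility. ■

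We will attach *tags* from a finite set to pieces. The *profile* of a tagged system records the number of pieces with each start, end and tag. With J tags and with ends restricted to 5b nodes, the number of admissible profiles is at most

$$(k+1)^{25b^2J}. \tag{2}$$

A *join rule* specifies which pairs of tags may be joined and which tag results. Whether a join is possible, and its effect on the profile, depend only on the profile.

To *merge* tagged systems in $X_1,\dots,X_q$, with ends in the respective boundaries, we take their union. We then search the graph whose vertices are admissible profiles and whose arcs are joins. For each reachable profile with all ends in $\partial X$, we output a system realizing it. This takes time polynomial in (2) and N, and it does not change the set of links used.

## IV. Lagrangian Relaxation on Clusters of Small Total Delay

Put

$$K=\frac{2k}{\eta},\qquad H=\left\lceil\log\frac{36K^2k^2}{\eta^2}\right\rceil. \tag{3}$$

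Let Λ consist of the integers $\lfloor(1+\eta)^j\rfloor$, $j\ge0$, up to the first one that is at least K. Then $|\Lambda|=O(\eta^{-1}\log K)$, and all members of Λ are at most 2K.

For $y\in[0,1]$, let λ(y) be the least member of Λ that is at least $\max\{1,\lceil Ky\rceil\}$. We have

$$\max\{1,Ky\}\le\lambda(y)\le(1+\eta)(Ky+1). \tag{4}$$

### A. The Lagrangian Table

In this section tags are multipliers from Λ. Only pieces with equal tags may be joined, and the result keeps that tag. The *weighted delay* of a system is the sum, over its pieces, of tag times scaled delay. It is an integer between 0 and 2KmU, and joins preserve it.

For each cluster X we build a table $\mathcal L(X)$ of admissible systems with ends in $\partial X$. For each profile and each weighted delay, it keeps the cheapest system generated.

If X is a single link, we generate the empty system. If both ends of the link are in $\partial X$, we also generate the link in each permitted direction with each tag. For a larger X, we take a partition given by Lemma 1(a) and merge every pair of entries of the two tables.

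*Lemma 3:* Let P be feasible, and tag the pieces of $P_i$ with $\lambda_i\in\Lambda$. For every cluster X, the table $\mathcal L(X)$ contains a system with the same profile and weighted delay as $P[X]$, and with no greater cost.

*Proof:* For a single link, the trace itself is in the table. For a larger cluster, induction supplies entries for its two parts. These have the same profiles as the two traces, so the joins of Lemma 2 can be applied to them. The result has the required profile and weighted delay, and costs no more than $P[X]$. ■

### B. Cancellation of Errors

The table controls only a weighted sum of delays. We now show that, by changing the multipliers from one cluster to the next, it can control all k delays at once. Call the total scaled delay of $P[X]$ the *load* of X. The loads of disjoint clusters sum to at most kU.

*Lemma 4:* Let P be feasible. Let $X_1,\dots,X_q$ partition E into clusters, each of which is a single link or has load at most $kU/2^H$. Then there are systems $S_j\in\mathcal L(X_j)$, and bijections from $S_j$ to $P[X_j]$ preserving starts and ends, such that:

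1) the total cost of the $S_j$ is at most that of P;
2) for each i, the pieces matched to pieces of $P_i$ have total scaled delay at most $(1+3\eta)U$.

*Proof:* On single links use the trace itself. Process the other clusters one at a time, maintaining a vector $z\in\mathbb R^k$ that starts at zero. Write $z^+$ for its positive part.

For the next cluster X, let $o_i$ be the scaled delay of $P_i$ in X, and let $o=\sum_i o_i$. Put $y=z^+/\|z^+\|_\infty$, or y = 0 if $z^+=0$, and choose $\lambda_i=\lambda(y_i)$.

Take the system supplied by Lemma 3, and match its pieces to those of $P[X]$ with the same ends and tags. Let $n_i$ be the total scaled delay of the pieces matched to $P_i$. Then

$$\sum_i\lambda_in_i=\sum_i\lambda_io_i. \tag{5}$$

Define

$$\Delta_i=n_i-(1+\eta)o_i-\frac{2o}{K},$$

and replace z by $z+\Delta$.

By (4) and (5),

$$\sum_i y_i\bigl(n_i-(1+\eta)o_i\bigr)\le\frac{(1+\eta)o}{K}\le\frac{2o}{K}.$$

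If $y\ne0$, then $\sum_iy_i\ge1$. Hence $\langle z^+,\Delta\rangle\le0$ in all cases, and

$$\|(z+\Delta)^+\|_2^2\le\|z^++\Delta\|_2^2\le\|z^+\|_2^2+\|\Delta\|_2^2. \tag{6}$$

Equation (5) also gives $\sum_in_i\le2Ko$, so

$$\|\Delta\|_2\le2Ko+2o+\frac{2o\sqrt k}{K}\le6Ko.$$

Sum (6) over the processed clusters. Each load is at most $kU/2^H$ and the loads sum to at most kU. By (3), the final vector satisfies

$$\|z^+\|_2^2\le36K^2\cdot\frac{kU}{2^H}\cdot kU\le\eta^2U^2.$$

The terms $2o/K$ sum to at most $\eta U$. Therefore, over the processed clusters, the sum of the $n_i$ is at most $(1+\eta)$ times the sum of the $o_i$, plus $2\eta U$. Adding the single links and using $\bar d(P_i)\le U$ proves 2). Property 1) holds cluster by cluster. ■

The choices in this proof depend on P. The algorithm does not have to find them, because it keeps all entries of the tables.

## V. The Approximation Scheme

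It remains to assemble the parts. By Lemma 1(b), only H levels of assembly are needed, and H does not depend on the size of the network. We can therefore afford to round delays at every level. Put

$$L=1+H\lceil\log5b\rceil,\qquad \rho=1+\frac\eta L,\qquad \tau=\frac{\eta U}{5^Hb},\qquad U^*=\rho^L(1+4\eta)U. \tag{7}$$

For $x>0$, let $\langle x\rangle$ be the least number of the form $\tau\rho^j$, $j\ge0$, that is at least x. Thus $\langle x\rangle\le\rho\max\{x,\tau\}$.

Tags are now *delay labels*, namely the numbers $\tau\rho^j\le U^*$. Joining pieces with labels x and x' gives the label $\langle x+x'\rangle$. The join is allowed only if this is at most $U^*$.

Each table $\mathcal D_r(X)$ below keeps the cheapest system generated for each profile.

**Algorithm 1** INDIVIDUAL-DELAY(G, s, t, k, T, ε)

1) Scale the delays, construct the clusters, and compute every $\mathcal L(X)$.
2) For each X and each system in $\mathcal L(X)$, retag every piece R with $\langle\bar d(R)\rangle$. If all labels are at most $U^*$, offer the system to $\mathcal D_0(X)$.
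3) For $r=1,\dots,H$, consider each cluster X and each partition of X into at most five clusters, including the trivial partition. Merge every choice of one entry from each of their tables $\mathcal D_{r-1}$, and offer the results to $\mathcal D_r(X)$.
4) Take a cheapest system in $\mathcal D_H(E)$ consisting of exactly k pieces from s to t. Remove cycles from its pieces and return the resulting paths. If there is no such system, report infeasibility.

*Theorem 1:* On directed or undirected networks of treewidth w, and for $0<\varepsilon\le1$, Algorithm 1 is cost preserving and has stretch 1+ε. Its running time is

$$2^{O\left(w^2\varepsilon^{-1}\log^4(2kw/\varepsilon)\right)}N^{O(1)}.$$

For fixed w and ε, the running time is $2^{O(\log^3k)}N^{O(1)}$.

*Proof:* **Delay.** Every stored system is link-disjoint, and every piece has scaled delay at most its label. Any returned path therefore has delay at most

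$$\sigma U^*\le e^\eta(1+4\eta)(1+\eta)T\le e^{6\eta}T\le(1+\varepsilon)T.$$

**Cost.** Let P be an optimal solution. Start with E at level H and apply Lemma 1(b) repeatedly, with loads as weights, down to level 0. A single link is passed down unchanged.

At level 0 we have a partition of E into at most $5^H$ clusters, each a single link or of load at most $kU/2^H$. Choose systems $S_j$ for these clusters by Lemma 4.

For a piece R of a level 0 trace, let g(R) be τ plus the scaled delay of the piece matched to R. Extend g additively to concatenations. Each $P_i$ has at most $5^Hb$ level 0 pieces, so

$$g(P_i)\le(1+3\eta)U+5^Hb\tau=(1+4\eta)U. \tag{8}$$

We claim that, for every level r cluster X, the table $\mathcal D_r(X)$ contains a system with two properties. First, its cost is at most the total cost of the $S_j$ inside X. Second, its pieces can be matched to those of $P[X]$, preserving starts and ends, so that the piece matched to R has label at most

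$$\rho^{\,1+r\lceil\log5b\rceil}\,g(R). \tag{9}$$

For r = 0, this follows from Step 2 and $\langle x\rangle\le\rho(x+\tau)$. For r > 0, take the systems given by induction for the parts of X, and perform the joins of Lemma 2. Each level of nesting contributes at most one factor ρ, which yields (9). By (7) and (8), no label involved exceeds $U^*$, so all these steps are allowed. Replacing a system by a cheaper one with the same profile preserves both properties. This proves the claim.

The trace $P[E]$ consists of the k paths themselves. Hence Step 4 succeeds and returns paths of cost at most that of P.

**Time.** Let $\ell=\log(2kw/\varepsilon)$. Then $H=O(\ell)$ and $L=O(\ell\log b)$. The number of delay labels is

$$O\bigl((L/\eta)(H+\log b)\bigr)=O(\varepsilon^{-1}\ell^2\log b),$$

and this also bounds $|\Lambda|$. By (2), the number of profiles is

$$2^{O(w^2\varepsilon^{-1}\ell^2\log b\,\log(k+1))}.$$

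There are polynomially many clusters and partitions into at most five clusters. The number of possible weighted delays is polynomial in m, k and 1/ε. Each merge uses at most five entries. Both time bounds follow. ■

For fixed w and ε, the algorithm is polynomial whenever $k\le2^{O((\log N)^{1/3})}$, and it is quasi-polynomial for all k.

Binary search on T gives a (1+ε) approximation to the smallest possible maximum delay. Indeed, if the algorithm succeeds at T and fails at T−1, then that optimum is at least T.

## VI. Planar Networks

We now encode satisfiability in a planar network. The idea is that a slow link does little harm if the path that has just used it can be exchanged for another one before the next slow link. The formula decides whether these exchanges are possible.

### A. Construction

Let φ be a CNF formula with ν variables and μ distinct clauses of at most three literals each. We may assume that no variable occurs twice in a clause. Let $a\ge2$ be an integer.

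A *test* is a sequence of a clauses. A nonempty family $\mathcal W$ of tests is *sound* if, for any a assignments $\xi_1,\dots,\xi_a$, some test in $\mathcal W$ has its rth clause false under $\xi_r$ for every r. If φ is unsatisfiable, the family of all $\mu^a$ tests is sound.

Given $\mathcal W$, we arrange

$$k=(a\nu+1)(2a+1)|\mathcal W| \tag{10}$$

horizontal *lanes*, numbered upward from 1. They are divided into $a\nu+1$ consecutive *blocks*. Each block contains one *group* of 2a+1 consecutive lanes for each test. The middle lane of a group is its *center*.

From left to right, the network consists of s, a sequence of stages, and t. Any two consecutive members of this sequence are connected by exactly k *lane links*, one for each lane. All links are directed from left to right. There are two kinds of stages.

**Mixing stage.** Each group has three nodes. Its a lower lanes meet at the first, its center passes through the second, and its a upper lanes meet at the third. The lane link leaving the center node is called *heavy*.

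**Choice stage.** Lane i enters at a node $p_i$ and leaves at a node $q_i$. There are k+1 *slots*, numbered $0,\dots,k$, where slot j is a path $y_j\to z_j\to y'_j$. For each lane i, add the links

$$p_i\to y_{i-1},\qquad p_i\to y_i,\qquad y'_{i-1}\to q_i,\qquad y'_i\to q_i.$$

Lane i can thus use slot i−1, which we call going *down*, or slot i, which we call going *up*.

The stages are mixing stages $M_0,\dots,M_a$, with a *round* of ν choice stages between $M_{r-1}$ and $M_r$. Round r has one choice stage for each variable x. In that stage, consider each group, with center h, and the rth clause of its test:

- If the clause contains x, identify $z_h$ with $z_{h+1}$.
- If the clause contains ¬x, identify $z_{h-2}$ with $z_{h-1}$.

Since $a\ge2$, the identified pairs of different groups are disjoint. Each identification joins two nodes on the face between neighboring slots, so the network is planar. It is also acyclic.

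With m denoting the number of links, give heavy links delay am and all other links delay 1. Give every link cost 1, and set $T=(a+1)m$.

### B. Analysis

*Lemma 5:* If φ is satisfiable, the instance is feasible.

*Proof:* Fix a satisfying assignment. In each choice stage, send all lanes up if its variable is true and down otherwise.

Consider a group with center h. If its current clause contains a true literal x, the paths in lanes h and h+1 meet at the identified node and can exchange lanes. If it contains a true literal ¬x, the same holds for lanes h−1 and h. Make exactly one such exchange in each round, and let all other paths keep their lanes.

At $M_{r-1}$, for $r\le a$, only $r-1<a$ paths of the group have used a heavy link. Use the two outer mixing nodes to place paths that have not done so in lanes h−1 and h+1. The exchange in round r then brings one of them to the center.

Consequently no path uses more than one heavy link, and every path has delay at most $am+m=T$. ■

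*Lemma 6:* If $\mathcal W$ is sound, any k link-disjoint s-t paths include one of delay greater than aT. This remains true if link directions are ignored.

*Proof:* Each set of k lane links is an s-t cut. Each path therefore uses exactly one link of each such set, and traverses each stage once.

Consider a choice stage. The node $p_i$ has degree three, and one path enters the stage there. No other path can pass through it. The same is true of $q_i$, where one path leaves the stage. So even without directions, each path crosses the stage in the form $p,y,z,y',q$.

The paths use k of the k+1 links $y_jz_j$. If f is the unused index, then lanes $i\le f$ enter by going down and lanes $i>f$ enter by going up. The unused link $z_{f'}y'_{f'}$ describes the exits in the same way. Flow conservation at the z nodes shows that either f = f', or $z_f$ and $z_{f'}$ are an identified pair.

Call a block *consistent* at this stage if all its lanes enter and leave up, or all enter and leave down. A block with lanes $i_1,\dots,i_2$ is consistent if $f,f'<i_1$ or if $f,f'\ge i_2$. An identified pair belonging to this block has both its indices in $[i_1,i_2-1]$. It follows that at most one block is inconsistent at any choice stage.

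There are $a\nu$ choice stages and $a\nu+1$ blocks. Hence some block is consistent at every choice stage. Its choices define assignments $\xi_1,\dots,\xi_a$, with up meaning true. By soundness, the block has a group whose rth clause is false under $\xi_r$ for every r.

Let h be the center of that group. In a stage whose variable occurs positively in the current clause, lane h uses slot h−1, while the identified slots are h and h+1. If the variable occurs negatively, lane h uses slot h, while the identified slots are h−2 and h−1. If it does not occur, the group has no identified slots.

In every case, the path in lane h stays in lane h. It therefore uses a+1 heavy links as well as some other links, and its delay exceeds $(a+1)am=aT$. ■

*Theorem 2:* The following hold for planar directed acyclic networks, and also for planar undirected networks, even when all costs are equal.

(a) There is a constant c > 0 such that no polynomial time algorithm has stretch $\max\{1,c\log k\}$ unless P = NP.

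(b) Under the Exponential Time Hypothesis, no algorithm with running time $2^{o(w)}N^{O(1)}$ has constant stretch.

*Proof:* (a) By the PCP theorem [18], there is a constant γ > 0 for which it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least γμ clauses. Put β = γ/2.

Let q be the least integer with $q^2\ge\mu$. For a constant D, one can construct in polynomial time a D-regular graph on $q^2$ vertices whose nontrivial eigenvalues have absolute value at most βD/3. A fixed power of the Margulis expander suffices [19]. By the expander mixing lemma [19], two vertex sets with no edge between them have densities whose product is at most $\beta^2/9$.

Label the vertices with clauses as evenly as possible. Let $a=\lceil\log(\mu\nu)\rceil+2$, and let $\mathcal W$ consist of the label sequences of all walks with a vertices.

Suppose φ is of the second kind, and fix assignments $\xi_1,\dots,\xi_a$. Each clause labels at least $q^2/(2\mu)$ vertices. So the set $F_r$ of vertices whose clauses are false under $\xi_r$ has density at least β.

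Let $R_1=F_1$, and let $R_{r+1}$ consist of the vertices of $F_{r+1}$ that have a neighbor in $R_r$. If $R_r$ has density at least β/2, the vertices with no neighbor in it have density at most 2β/9. Then $R_{r+1}$ also has density at least β/2. Thus $R_a$ is nonempty, and $\mathcal W$ is sound.

Since $|\mathcal W|\le4\mu D^{a-1}$, the network has polynomial size, and (10) gives $\log k=O(a)$. By Lemmas 5 and 6, an algorithm of stretch a distinguishes the two kinds of formulas. This proves (a).

(b) Fix a and use all $\mu^a$ tests. Since $\mu=O(\nu^3)$, the network has size polynomial in ν.

To bound its treewidth, assign an interval of lanes to each node. Use {i} for $p_i$ and $q_i$. Use $\{j,j+1\}\cap[1,k]$ for the nodes of slot j, taking the union for identified nodes. For a mixing node use its own lanes, and for s and t use all lanes.

Adjacent nodes have intersecting intervals, and each lane belongs to O(1) intervals per stage. Taking one bag for each lane gives a path decomposition of width $O(a\nu)$.

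An algorithm as in (b), with stretch at most a, would therefore decide 3-SAT in time $2^{o(\nu)}$. This contradicts the Exponential Time Hypothesis [20]. ■

## VII. Classification of Minor-Closed Classes

Here quasi-polynomial time means deterministic time $2^{(\log N)^{O(1)}}$.

*Theorem 3:* Let $\mathcal C$ be a minor-closed class of graphs. Consider GCSDP(k), with k part of the input, on directed or on undirected networks whose underlying graphs belong to $\mathcal C$.

(a) If $\mathcal C$ has bounded treewidth, then for every fixed ε > 0 there is a cost preserving algorithm of stretch 1+ε that runs in quasi-polynomial time.

(b) Otherwise, no quasi-polynomial time algorithm has constant stretch, even if cost is ignored, unless every problem in NP can be solved in quasi-polynomial time.

*Proof:* Part (a) follows from Theorem 1, since $k\le m\le N$.

Robertson and Seymour [21] proved that the graphs excluding any fixed planar graph as a minor have bounded treewidth. A minor-closed class of unbounded treewidth therefore contains every planar graph. For constant a and the family of all tests, Lemmas 5 and 6 give a polynomial time reduction from 3-SAT to achieving stretch a on planar networks. This proves (b). ■

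## VIII. Summary

We have shown that, on networks of bounded treewidth, the individual delay bounds of GCSDP(k) can be met within any fixed factor greater than 1, at no increase in cost. The running time is quasi-polynomial in k and polynomial in the network size. The method uses unequal Lagrangian multipliers in parts of the network that carry little delay, and cancels the resulting errors across the parts. On planar networks, even a small multiple of log k is NP-hard to achieve. Under the assumption of Theorem 3, no minor-closed class lies between an approximation scheme and the failure of every constant factor.

Two questions remain open here. We have not obtained a scheme that is polynomial for all k, even on series-parallel networks. We also have no upper bound on planar networks that matches Theorem 2, and it would be interesting to know whether polylogarithmic stretch is possible there.
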